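# HOW FAR CAN USER MEMORY REDUCE THE WELFARE COST OF SHARED ADVICE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $m$ of $N$ players in a repeated *volunteer's dilemma* follow one large language model (LLM) advisor, while the others defect. Over $T$ periods, the best memoryless advice loses $\Theta(T\log N)$ welfare, and optimizing for users alone adds a *social welfare gap* that is linear in $T$. We determine how far both quantities can be improved when the shared policy may read each user's own past actions and payoffs. Our results are asymptotic in $N$, with fixed payoffs and $\log(NT)=O(m^{1/10})$. For $T\ge N$, the least possible loss is $N(\log_2(\log T/\log N)+O(1))$ times the individual benefit, and we identify it up to $o(N)$. The lower bound covers every shared policy. It rests on an exact domination theorem for Poisson populations, which reduces arbitrary policies to a search for one number. We also obtain the limiting welfare gap. At a fixed adoption share, the cumulative gap is $O(N)$ throughout this range of horizons. It is $o(N)$ at $T=N^\alpha$ when $\alpha\notin\{1,2,4,\dots\}$, but it returns to order $N$ at each of the scales $N,N^2,N^4,\dots$, for every share below one.

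## 1 INTRODUCTION

An LLM that advises many members of a group gives all of them the same policy. This is costly when the group needs exactly one member to act. Identical advice must be randomized, so some periods have several volunteers and others have none.

Anonymous (2026) quantifies this cost in the volunteer's dilemma (Diekmann, 1985). That paper compares a *selfish* advisor, which maximizes its users' payoffs, with a *selfless* advisor, which maximizes total welfare. When only users contribute and a fixed share $\rho$ of the players are users, its Lemma 4 bounds the selfish advisor's loss by $O(\log N)$ per period. Its equation (6) shows that the gap between the two advisors tends to $(c/G)(1/\rho-1-\log(1/\rho))$ per period, where $c$ is the cost of volunteering and $G$ the benefit. Both losses recur in every period.

These benchmarks recommend one volunteering probability to everyone. A deployed advisor can also read each user's conversation history. It can then ask past volunteers to continue and the others to rest, without knowing anyone's identity. The obstacle is that a volunteer receives the same payoff whether or not it was needed. Users learn whether a volunteer can be spared only by risking a *failure*, a period in which nobody volunteers. A failure harms nonusers too, so the two advisors disagree about how much to learn. We therefore ask

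> *How much of the welfare loss, and of the gap between selfish and selfless advice, survives when the advisor remembers each user?*

We answer both parts with matching upper and lower bounds, summarized in Table 1.

**Table 1:** Cumulative results in units of $G$, under Assumptions 1–3. The first three rows fix $\rho\in(0,1)$.

| Quantity | Memoryless (Anonymous, 2026) | With memory | Reference |
|---|---|---|---|
| Least loss, $T=o(N)$ | $\sim(c/G)\,T\log N$ | $\sim(c/G)\,T\log(N/T)$ | Corollary 4.1 |
| Least loss, $T\ge N$ | $\sim(c/G)\,T\log N$ | $N\big(\log_2\frac{\log T}{\log N}+O(1)\big)$ | Corollary 4.1 |
| Gap | $\Theta(T)$ | $O(N)$, tight at $T\asymp N^{2^k}$ | Corollary 4.2 |
| Gap, $m=o(N)$, $T\ge N$ | $\Theta(TN/m)$ | $N\big(\log_2\frac{\log N}{\log m}+O(1)\big)$ | Theorem 4.2 |

(i) **Reduction to threshold advice.** In a Poisson population, every shared policy is dominated by one that gives each user a private number and asks those below a common threshold to volunteer (Proposition 1). We transfer the resulting lower bound to a known number of users (Theorem 3.1).

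(ii) **The least welfare loss.** Each accepted failure squares the horizon that the group can cover cheaply, and no policy does better. At $T=N^\alpha$, with $\alpha>1$ not a power of two, the least loss is $(\lceil\log_2\alpha\rceil+o(1))N$ (Theorem 4.1 and Corollary 4.1).

(iii) **The welfare gap reopens.** The selfish advisor accepts each additional failure at a shorter horizon than the selfless advisor does. We compute the resulting gap up to $o(N)$ (Theorem 4.2). At $T=N^3$, as few as $N^{0.8}$ users make it $o(N)$. At $T=N^2$, no fixed share below one does.

The idea of squaring a search precision after each costly outcome is due to Karp et al. (2000) and Kleinberg & Leighton (2003). What we add is the reduction from arbitrary many-player policies, an analysis accurate to a vanishing fraction of one failure, and the welfare comparison that this accuracy permits. Appendix A discusses earlier work.

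## 2 GAME AND ADVICE MODEL

### 2.1 Stage Game and Population

In each of $T$ periods, $N$ players volunteer or defect. If anyone volunteers, every player receives $G$. Each volunteer pays $c\in(0,G)$. The advisor has $m=N\rho$ users, who follow its advice.

**Assumption 1 (Only users contribute).** *The $N-m$ nonusers defect in every period.*

This is the *type 1* regime in which Anonymous (2026, Theorem 4.1) studies the welfare gap.

### 2.2 Shared Policies with Memory

**Assumption 2 (Frozen shared policy).** *One policy $\pi$ is fixed for all $T$ periods. It maps a user's own past actions and payoffs to a volunteering probability. Users randomize independently.*

The policy may depend on $N,m,T,c,G$. It sees neither identities nor other users' reports. Anonymous (2026) likewise freezes the advisor during each batch of feedback, so $T$ can be read as a batch length.

Every user can infer the *public history* $h\in\{0,1\}^{t-1}$, in which $1$ denotes provision and $0$ denotes failure. A volunteer knows that provision occurred, and a defector reads the outcome from its payoff. Collect a user's randomness into a private *seed* $\omega$, drawn independently across users from a law $\mu$. A policy then specifies, for each $h$, the set $S_h$ of seeds that volunteer after $h$.

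Conversely, any measurable family $(S_h)$ is implemented by volunteering with the probability that $\omega\in S_h$, conditional on $\omega$ being consistent with the user's past actions (Kuhn, 1953). Both descriptions give an array of actions the same probability, namely the product over users of the $\mu$-measure of their consistent seeds.

### 2.3 Welfare Benchmarks and the Social Welfare Gap

Let $K_t$ be the number of volunteers in period $t$. Define the expected number of redundant volunteers, the expected number of failures, and their cost at a *failure price* $a$ by

$$D(\pi)=\mathbb E\sum_{t\le T}(K_t-1)^+,\qquad F(\pi)=\mathbb E\sum_{t\le T}\mathbf 1\{K_t=0\},\qquad C_a(\pi)=D(\pi)+aF(\pi).$$

Write $R_m(a,T)=\min_\pi C_a(\pi)$. The minimum exists because $C_a$ is continuous in finitely many probabilities. Users' total payoff is $T(mG-c)-cC_{a_{\rm usr}}$, and total welfare is $T(NG-c)-cC_{a_{\rm soc}}$, where

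$$a_{\rm usr}=mG/c-1,\qquad a_{\rm soc}=NG/c-1.$$

**Definition 1 (Loss and gap).** *A **selfish** policy $\pi^{\rm usr}$ is any minimizer of $C_{a_{\rm usr}}$, and a **selfless** policy is any minimizer of $C_{a_{\rm soc}}$. In units of $G$, the **least loss** relative to one volunteer per period and the **social welfare gap** are*

$$L_T=\frac cG R_m(a_{\rm soc},T),\qquad \Delta_T=\frac cG\,C_{a_{\rm soc}}(\pi^{\rm usr})-L_T.$$

Our results hold for every choice of $\pi^{\rm usr}$.

**Assumption 3 (Asymptotic range).** *The ratio $c/G$ is fixed, $N\to\infty$, and $\log(NT)=O(m^{1/10})$.*

This range includes all polynomial horizons once $m\ge(\log N)^{10}$. Logarithms are natural unless a base is shown.

## 3 OPTIMAL POLICIES: REDUCTION AND COST

### 3.1 Reduction to threshold search

In the *search problem*, a number $X$ is drawn from the exponential distribution with mean one. In each of $T$ periods, a searcher chooses a threshold $x\ge0$ and learns whether $X\le x$. If so, it pays the *overshoot* $x-X$. Otherwise the period is a failure and it pays $a$. Let $V(a,T)$ be the infimum of the expected total cost.

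**Lemma 1 (Threshold advice).** *For all $m$, $T$ and $a>0$, we have $R_m(a,T)\le V(a,T)$.*

Here $X$ is the smallest of the users' private numbers. General policies can do much more than compare one number with a threshold. They can rotate volunteers, recruit new ones, or test overlapping groups. The next result shows that none of this helps when the number of users is Poisson.

**Proposition 1 (Domination).** *Run any family $(S_h)$ with a Poisson number of users. There is a search rule under which every public history has the same probability. After every history of positive probability, its expected overshoot in the next period is at most the policy's expected number of redundant volunteers.*

Appendix C.1 proves both statements.

### 3.2 The optimal cost

For $a>1$, define

$$\tau_j=T^{2^{-j}},\qquad k=\min\{j\ge0:\tau_j<a^{3/2}\},\qquad \theta=\tau_k/a.$$

Let $H(x)=\int_0^x ue^u\,du$ and $\psi=\sqrt{2H}$. Put $\psi_0(x)=e^x-1$ and $\psi_j=\psi$ for $j\ge1$. Finally, set

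$$Y=\theta\,\psi_k(X),\qquad \Phi(a,T)=k+\mathbb E\min\{1,Y\}.\tag{1}$$

The integer $k$ counts failures that are clearly worth their price. One more is worthwhile when $Y>1$. For $k=0$, direct integration gives $a\Phi=T\log(1+a/T)$.

**Lemma 2 (Value of the search).** *Let $a\to\infty$ with $k\le\log a$.*

*(i) $V(a,T)\le a\Phi+o(a\min\{1,\Phi\})$.*

*(ii) For large $a$, every rule costs at least $(1-2a^{-1/8})a\Phi$. This holds even if the searcher may quit at any time for a single fee of $(k+1)a$.*

Appendices C.3 and C.4 prove the lemma. The quitting option lets us pass from a Poisson population to exactly $m$ users.

**Theorem 3.1 (Optimal cost and number of failures).** *Suppose Assumptions 1 and 2 hold, $m\to\infty$, $a=\Omega(m)$, and $\log(aT)=O(m^{1/10})$.*

*(i) $R_m(a,T)=a\Phi+o(a\min\{1,\Phi\})$.*

*(ii) If $z$ stays in a compact subset of $(0,\infty)$, then*
$$R_m(za,T)=a\big(zk+\mathbb E\min\{z,Y\}+o(1)\big),$$
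*and every minimizer $\pi$ of $C_{za}$ satisfies $F(\pi)=k+\mathbb P(Y>z)+o(1)$.*

Appendices C.5 and C.6 give the proof. Part (ii) matters because society values the selfish advisor's failures at a different price than that advisor does.

## 4 WELFARE RESULTS

In this section, $k,\theta,Y,\Phi$ are evaluated at $a=a_{\rm soc}$. Appendix B contains the proofs.

### 4.1 The least welfare loss

**Theorem 4.1 (Least loss).** *Under Assumptions 1–3, $L_T=N\Phi+o(N\min\{1,\Phi\})$.*

**Corollary 4.1 (Dependence on the horizon).** *Suppose Assumptions 1–3 hold.*

*(i) If $T=o(N)$, then $L_T\sim(c/G)\,T\log(N/T)$.*

*(ii) If $T\ge N$, then $L_T=N\big(\log_2(\log T/\log N)+O(1)\big)$.*

*(iii) If $\log T/\log N\to\alpha>1$ and $\alpha$ is not a power of two, then $L_T/N\to\lceil\log_2\alpha\rceil$.*

Thus the memoryless loss of $(c/G)\log N$ per period is asymptotically optimal, even among policies with memory, when $T=N^{o(1)}$. At long horizons, memory replaces linear growth in $T$ by doubly logarithmic growth.

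### 4.2 Adoption, horizon, and the social welfare gap

Define

$$\delta_k(\theta,\rho)=\mathbb E\Big[\big(1-\theta\psi_k(X)\big)\,\mathbf 1\{\rho<\theta\psi_k(X)<1\}\Big].$$

**Theorem 4.2 (Social welfare gap).** *Suppose Assumptions 1–3 hold.*

*(i) If $m/N\to\rho\in(0,1)$, then $\Delta_T/N=\delta_k(\theta,\rho)+o(1)$.*

*(ii) For any adoption level and $T\ge N$, we have $\Delta_T/N=\log_2(\log N/\log m)+O(1)$.*

*(iii) Suppose $\log T/\log N\to\alpha>1$ and $\log m/\log N\to\beta\in(0,1]$. If neither $\alpha$ nor $\alpha/\beta$ is a power of two, then $\Delta_T/N\to\lceil\log_2(\alpha/\beta)\rceil-\lceil\log_2\alpha\rceil$.*

Part (i) has a simple interpretation. In units of $NG$, one more failure saves $Y$ in redundant effort. It costs the users $\rho$ and society $1$. The two advisors disagree when $\rho<Y<1$, and society then loses $1-Y$. Parts (ii) and (iii) show that squaring the number of users removes about one excess failure.

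**Corollary 4.2 (A bounded gap that reopens).** *Under the hypotheses of Theorem 4.2(i):*

*(i) $\Delta_T/N\le(\log(1/\rho)-1+\rho)/e+o(1)$.*

*(ii) If $\log T/\log N\to\alpha\in[0,\infty)\setminus\{1,2,4,\dots\}$, then $\Delta_T=o(N)$.*

*(iii) Fix an integer $j\ge0$ and $\vartheta>0$. If $T\sim(\vartheta NG/c)^{2^j}$, then $\Delta_T/N\to\delta_j(\vartheta,\rho)>0$. This limit is strictly decreasing in $\rho$.*

At the horizons in part (iii), the gap is a constant fraction of the least loss. Without memory, that fraction is $O(1/\log N)$. Memory therefore lowers both losses at these horizons while increasing the relative importance of the advisor's objective.

## 5 DISCUSSION AND CONCLUSION

With memory, shared advice pays for coordination through a few failures, and a selfish advisor is more willing to cause them. Wider adoption narrows the limiting gap, but whether the gap is of order $N$ depends on the horizon.

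Our results have three limitations. First, they concern optimal policies, and we do not show that a training procedure finds them. Second, we take nonuser defection as given. Defection beats constant volunteering in expectation whenever $F\le cT/G$, which both benchmarks satisfy as $T\to\infty$. However, we do not model the initial transient of learning nonusers.

Third, some restriction on the horizon is necessary. Let users draw uniform labels from $\{1,\dots,m\}$, and let each label volunteer for one period. If all $m$ periods succeed, the labels are distinct, and label $1$ can volunteer forever. Otherwise the users redraw. Hence $\sup_T R_m(a,T)<\infty$ for fixed $m$ and $a$, whereas $\Phi$ is unbounded. We have not determined the horizon at which (1) stops describing the optimum.

## APPENDIX GUIDE

Appendix A reviews related work. Appendix B derives the welfare results from Theorem 3.1 and the elementary facts in Appendix C.2. Appendix C proves the results of Section 3 and does not use Appendix B.

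## A RELATED WORK

### A.1 Shared advice and symmetry breaking

The game, the two objectives, and the welfare gap come from Anonymous (2026). Shaki et al. (2026) study competing providers that can coordinate their clients' instructions, and Lee et al. (2026) quantify the gain from a central signal over anonymous play. Our advisor has no such channel during the $T$ periods.

Crawford & Haller (1990) study how symmetric players use their history to coordinate, and Kuzmics et al. (2014) develop this approach for allocation games. Our feedback is that of a single-hop beeping network (Cornejo & Kuhn, 2010; Gilbert & Newport, 2015), with volunteering as a beep. Zhang et al. (2026) bound the error probability of symmetry breaking over general channels. Work on these communication models mainly measures rounds, states, energy, or reliability. Here every silent round costs as much as $\Theta(N)$ beeps, and the group pays for silence and redundancy throughout play.

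### A.2 Search with asymmetric costs

Karp et al. (2000) obtain doubly logarithmic costs when probing an unknown bandwidth. Kleinberg & Leighton (2003) prove $\Theta(\log\log T)$ regret for pricing against one unknown valuation. Leng & Kempe (2023) consider more general distance-dependent costs. Our search problem belongs to this family, and our upper bound adapts its squaring schedule. In those problems the unknown is a single number by assumption, and bounds up to constant factors would not determine our welfare gap.

Locating the extreme of a sample by threshold questions goes back at least to Arrow et al. (1981). Poisson populations follow Myerson (1998). The assignment of intervals to histories in Proposition 1 is the one used in arithmetic coding.

## B WELFARE PROOFS

Under Assumption 3, both $a_{\rm usr}$ and $a_{\rm soc}$ satisfy the hypotheses of Theorem 3.1, and $k=O(\log m)$ at either price. We use two consequences of the definition of $k$.

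**Fact 1.** If $\log T\ge(1-o(1))\log a$, then $k=\log_2(\log T/\log a)+O(1)$.

**Fact 2.** If $a\to\infty$ and $\log T/\log a\to\alpha\in[0,\infty)\setminus\{1,2,4,\dots\}$, then $|\log\theta|\to\infty$. Moreover, both $\Phi$ and $k+\mathbb P(Y>1)$ tend to $\#\{j\ge0:2^j<\alpha\}$.

To see Fact 2, pass to a subsequence on which $k$ is constant. Then $\alpha2^{-k}\le3/2$, and $\alpha2^{-k}\ge3/4$ if $k\ge1$. If $\alpha2^{-k}<1$, then $\theta\to0$ and all three quantities equal $k$ in the limit. Otherwise $\theta\to\infty$ and they equal $k+1$.

### B.1 Proof of Theorem 4.1 and Corollary 4.1

Since $(c/G)a_{\rm soc}=N-c/G$, the theorem follows from Theorem 3.1(i). Part (i) of the corollary follows from $a\Phi=T\log(1+a/T)$. Parts (ii) and (iii) follow from Facts 1 and 2, using $k\le\Phi\le k+1$. ∎

### B.2 Proof of Theorem 4.2 and Corollary 4.2

Write $a=a_{\rm soc}$ and $z=a_{\rm usr}/a$. By Definition 1,

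$$\frac{\Delta_T}{N-c/G}=\frac{R_m(za,T)}a+(1-z)F(\pi^{\rm usr})-\frac{R_m(a,T)}a.\tag{2}$$

For part (i), $z\to\rho$. Substitute Theorem 3.1(ii) into (2). The terms in $k$ cancel, leaving

$$\mathbb E\big[\min\{z,Y\}+(1-z)\mathbf 1\{Y>z\}-\min\{1,Y\}\big]+o(1)=\mathbb E\big[(1-Y)\mathbf 1\{z<Y<1\}\big]+o(1).$$

The density of $\log Y$ is at most $1/e$ by Appendix C.2, so we may replace $z$ by $\rho$.

For parts (ii) and (iii), apply Theorem 3.1 at each price separately, and mark quantities at price $a_{\rm usr}$ with a prime. The right side of (2) equals

$$z\Phi'+(1-z)\big(k'+\mathbb P(Y'>1)\big)-\Phi+o(1).$$

This is $k'-k+O(1)$, so Fact 1 gives (ii). Fact 2 at both prices gives (iii).

For the corollary, the density bound yields $\delta_k(\theta,\rho)\le e^{-1}\int_\rho^1(1-y)\,dy/y$, which proves (i). In (ii), $|\log\theta|\to\infty$, so $\mathbb P(\rho<Y<1)\to0$. In (iii), eventually $k=j$, and $\theta\to\vartheta$. The limit is positive and strictly decreasing in $\rho$ because $\psi_j(X)$ has a positive density on $(0,\infty)$. ∎

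## C REDUCTION AND SEARCH ANALYSIS

### C.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Give users independent exponential seeds with mean $m$. Their minimum $X$ is exponential with mean one. Follow any search rule, asking users with seeds at most the current threshold $x$ to volunteer. Failures then coincide with those of the search, and all thresholds are functions of $X$. Given $X$ with $X\le x$, the expected number of other volunteers is $(m-1)(1-e^{-(x-X)/m})\le x-X$. ∎

*Proof of Proposition 1.* If the mean number of users is $\lambda$, their seeds form a Poisson process with intensity $\nu=\lambda\mu$. Let $E_h$ be the event that history $h$ occurs. Let $Z_h$ be the union of the sets that failed along $h$, and put $s_h=\nu(S_h\setminus Z_h)$. The event $E_h$ says that $Z_h$ contains no seed and that each successful set along $h$ contains one. Hence

$$\mathbb P(E_h)\le e^{-\nu(Z_h)},\qquad \mathbb P(E_{h1})\le e^{-\nu(Z_h)}(1-e^{-s_h}).\tag{3}$$

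**Redundancy.** Condition on $Z_h$ being empty. The number $K$ of seeds in $S_h$ is then Poisson with mean $s_h$. Given $K=i$, these seeds are $i$ independent draws from $S_h\setminus Z_h$, independent of the seeds elsewhere. Adding a draw cannot make a required set empty. Thus the conditional probability of $E_{h1}$ is nondecreasing in $i$, and it is zero for $i=0$.

Two nondecreasing functions of one random variable have nonnegative covariance. Applying this to the law of $K$ given $K\ge1$ yields

$$\mathbb E[(K-1)\mathbf 1_{E_{h1}}]\ge\mathbb P(E_{h1})\,g(s_h),\qquad g(s)=\frac s{1-e^{-s}}-1.\tag{4}$$

The function $g$ is increasing, with $g(0)=0$.

**The search rule.** We assign to each $h$ an interval $(l_h,u_h]$ that contains $X$ with probability $\mathbb P(E_h)$, starting from $(0,\infty]$. After $h$, choose the threshold $x_h\in[l_h,u_h]$ with

$$e^{-l_h}-e^{-x_h}=\mathbb P(E_{h1}).$$

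Assign $(l_h,x_h]$ to $h1$ and $(x_h,u_h]$ to $h0$. All history probabilities then agree.

We claim that $l_h\le\nu(Z_h)$. This holds initially. If it holds at $h$, then (3) gives

$$e^{-l_h}\big(1-e^{-(x_h-l_h)}\big)\le e^{-l_h}(1-e^{-s_h}),$$

so $x_h-l_h\le s_h$. A success changes neither $l_h$ nor $Z_h$. A failure increases $l_h$ by $x_h-l_h$ and $\nu(Z_h)$ by $s_h$. The claim follows by induction.

Finally, $\mathbb E[x_h-X\mid l_h<X\le x_h]=g(x_h-l_h)\le g(s_h)$. Comparison with (4) completes the proof. ∎

### C.2 Elementary facts

We have $H(x)=\sum_{n\ge2}(n-1)x^n/n!$ and

$$\mathbb E(x-X)^+=e^{-x}H(x)=\int_0^xe^{-y}(e^y-1)\,dy.$$

Comparing coefficients gives $\psi(x)\ge x$, $xe^x\le x+2H(x)$, and $e^x-1\le x+H(x)$. Since $\psi\psi'=xe^x$ and $\psi^2=2H$, it follows that

$$\psi'\le1+\psi,\qquad x\le\psi(x)\le e^x-1\le\psi(x)+H(x).\tag{5}$$

Here $\psi\le e^x-1$ follows by integrating the first inequality.

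Also $H(x)\le x^2e^x/2$, so $\psi/\psi'\le x$. Likewise $\psi_0/\psi_0'\le x$. The density of $\log Y$ at the point corresponding to $X=x$ is $e^{-x}\psi_k(x)/\psi_k'(x)$, which is therefore at most $xe^{-x}\le1/e$.

The definition of $k$ gives $\tau_{k+1}<a^{3/4}$. If $k\ge1$, it also gives $\tau_k\ge a^{3/4}$ and $\tau_j\ge a^{3/2}$ for $j<k$.

### C.3 Proof of Lemma 2(i)

**Refining an interval.** Suppose the searcher knows that $X\in(l,l+d]$. For each $j\ge0$, we construct a *rule $j$* that fails at most $j$ times in at most $T$ periods and satisfies

$$\mathbb E\big[\text{total overshoot}\cdot\mathbf 1\{l<X\le l+d\}\big]\le e^{-l}d^2\tau_j/2.\tag{6}$$

The density of $X$ is at most $e^{-l}$ on the interval, so it suffices to prove the bound $d^2\tau_j/2$ under Lebesgue measure.

Rule $0$ always uses $l+d$ and costs at most $Td^2/2$. Rule $j\ge1$ uses $l+(1-\epsilon)d$, where $\epsilon=1/\tau_j$. After a success, it repeats on the shorter interval. After a failure, it applies rule $j-1$ to the remaining interval of length $\epsilon d$. By induction on the number of periods, its overshoot is at most

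$$\frac{d^2}2\Big[(1-\epsilon)^2(1+\tau_j)+\epsilon^2\tau_{j-1}\Big]=\frac{d^2}2\big(\tau_j-\epsilon+\epsilon^2\big)\le\frac{d^2\tau_j}2.$$

**The full rule.** Put $x_0=(\log a)/10$, and let $s^*$ be the largest $s\le x_0$ with $\tau_k\psi_k(s)\le a$. The rule has three phases.

1. Start at $x_0$. After a failure, restart on $X-x_0$, which is again exponential. This contingency costs at most $a^{-1/10}(a+V)$.

2. Lower the threshold to $s^*$ in equal steps of length at most $1/\tau_{k+1}$, using as few steps as possible. After a failure, apply rule $k$. The first two phases take at most $x_0\tau_{k+1}+2$ periods, each with overshoot at most $x_0$. By (6), the refinements add at most $x_0\tau_{k+1}/2$. The total overshoot is $O(a^{3/4}\log^2a)$. If $s^*<X\le x_0$, at most $k+1$ failures occur.

3. If $k=0$, stay at $s^*$. If $k\ge1$, repeatedly move from the current threshold $s$ to the solution $x$ of $x+\psi(x)/\tau_k=s$. After a failure, apply rule $k-1$. If $X\le s^*$, at most $k$ failures occur.

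For $k=0$, phase 3 has overshoot at most $\int_0^{s^*}e^{-y}T\psi_0(y)\,dy$. For $k\ge1$, each step has length $d=\psi(x)/\tau_k\le a/\tau_k^2\le a^{-1/2}$. Its overshoot, including the possible refinement, is at most

$$e^{-x}\big(H(x)+d^2\tau_{k-1}/2\big)=e^{-x}d\,\tau_k\psi(x)\le e^d\int_x^se^{-y}\tau_k\psi(y)\,dy.$$

Adding all contributions gives

$$V\le ak+e^{a^{-1/2}}\,\mathbb E\min\{a,\tau_k\psi_k(X)\}+O(a^{3/4}\log^2a)+a^{-1/10}(a+V).$$

Since $V$ is finite and $k\le\log a$, we obtain $V\le a\Phi+O(a^{9/10}\log a)$. If $T\ge a^{19/20}$, then $\Phi=\Omega(a^{-1/20})$, and the claim follows.

If $T<a^{19/20}$, use the constant threshold $x=\log(1+a/T)$ and restart after a failure. Then

$$V\le T(x-1+e^{-x})+e^{-x}(a+V)=Tx+e^{-x}V.$$

Hence $V\le(1+T/a)a\Phi$, with $\Phi\le1$. ∎

### C.4 Proof of Lemma 2(ii)

**A sufficient condition.** For a function $\phi\ge0$, put $w(s)=\int_0^se^{-y}\phi(y)\,dy$. Suppose that, for all $x\ge0$,

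$$\phi(x)\le T(e^x-1),\qquad \phi(x)\le(k+1)a\le Ta,\tag{7}$$

$$\int_0^\infty e^{-u}\Big[\phi(x+u)-a-\big(1-\tfrac1T\big)\phi(u)\Big]^+du+\frac{e^xw(x)}T\le H(x).\tag{8}$$

We show that every rule costs at least $w(\infty)$.

Let $W_n(s)$ be the least expected cost incurred on the event $X\le s$, when this event is known and $n$ periods remain. For the interval $(l,l+s]$, the corresponding value is $e^{-l}W_n(s)$. A threshold outside the known interval can be moved to the nearer endpoint without changing the information or raising the cost. Thus $W_0=0$, and $W_n(s)$ is the smaller of the quitting cost $(k+1)a(1-e^{-s})$ and

$$\inf_{0\le x\le s}\big\{b(x,s)+W_{n-1}(x)+e^{-x}W_{n-1}(s-x)\big\},$$

where $b(x,s)=e^{-x}H(x)+a(e^{-x}-e^{-s})$.

We prove $W_n\ge(n/T)w$ by induction on $n\le T$. The quitting cost is at least $w(s)$ by (7). It remains to check

$$\frac nT\,w(s)\le b(x,s)+\frac{n-1}T\big(w(x)+e^{-x}w(s-x)\big).$$

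This inequality is affine in $n$, so the cases $n=1$ and $n=T$ suffice. For $n=1$, apply the first bound in (7) on $[0,x]$ and the second on $[x,s]$. For $n=T$, rearrange and multiply by $e^x$. The result is (8) with the integral restricted to $[0,s-x]$ and the positive part removed, so it follows from (8).

**The case $k=0$.** Take $\phi(x)=\min\{a,T(e^x-1)\}$. Then (7) holds and the integrand in (8) vanishes. The first bound in (7) gives $e^xw(x)/T\le H(x)$, so (8) holds. Finally, $w(\infty)=a\Phi$.

**The case $k\ge1$.** Take

$$r_j(x)=\min\{a,\tau_j\psi(x)\},\qquad \gamma=1-a^{-1/8},\qquad \phi=\gamma\sum_{j=0}^kr_j.$$

Throughout, $a$ is large. We have $\phi\le\gamma(T+k\sqrt T)\psi\le T\psi$, because $T\ge a^{3/2}$ and $k\le\log a$. Together with (5), this gives (7).

Put $\sigma=a^{3/4}+2\sqrt a$. Then $\phi/T\le1$ and $k\sigma+1\le a-\gamma a$. Using $r_0\le a$ and $r_k\ge0$, we obtain

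$$\phi(x+u)-a-\big(1-\tfrac1T\big)\phi(u)\le\gamma\sum_{j=0}^{k-1}\big[r_{j+1}(x+u)-r_j(u)-\sigma\big].\tag{9}$$

Fix $j<k$. If $u\ge a/\tau_j$, then $r_j(u)=a$ and the $j$th bracket is negative. Otherwise $r_j(u)\ge\tau_ju$. By (5), $r_{j+1}$ has Lipschitz constant at most $\tau_{j+1}+a$, so

$$r_{j+1}(x+u)-r_{j+1}(x)\le(\tau_{j+1}+a)a/\tau_j\le2\sqrt a.$$

The bracket is then at most $r_{j+1}(x)-a^{3/4}-\tau_ju$. Let $I_j$ be the integral of its positive part over $u\ge0$. It follows that $I_j=0$ unless $r_{j+1}(x)>a^{3/4}$, and that

$$I_j\le\frac{r_{j+1}(x)^2}{2\tau_j}\le\min\Big\{H(x),\frac{a^2}{2\tau_j}\Big\}.\tag{10}$$

If no $j<k$ has $r_{j+1}(x)>a^{3/4}$, then (8) follows from (7) as before. Otherwise let $J$ be the largest such index. Then

$$H(x)>\frac{a^{3/2}}{2\tau_J},\qquad \psi(x)>\frac{a^{3/4}}{\sqrt T}.$$

For $j<J$, we have $\tau_j\ge\tau_J^2\ge a^{3/2}\tau_J$, so (10) gives $I_j\le H(x)/a$. Hence $\sum_jI_j\le(1+k/a)H(x)$. Moreover, (5) and (7) give

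$$\frac{e^xw(x)}T\le\frac{(k+1)a}T\Big(1+\frac2{\psi(x)}\Big)H(x)\le3(k+1)a^{-1/2}H(x).$$

By (9), the left side of (8) is at most

$$\big[\gamma(1+k/a)+3(k+1)a^{-1/2}\big]H(x)\le H(x).$$

Finally, $\mathbb E\,r_j(X)\ge a\,\mathbb P(X\ge a^{-1/2})\ge a(1-a^{-1/2})$ for $j<k$, and $\mathbb E\,r_k(X)=a\,\mathbb E\min\{1,Y\}$. Therefore

$$w(\infty)\ge\gamma(1-a^{-1/2})a\Phi\ge(1-2a^{-1/8})a\Phi.$$

This proves the lower bound. ∎

### C.5 Proof of Theorem 3.1(i)

The hypotheses give $k\le\frac1{10}\log_2m+O(1)$, so $k\le\log a$ eventually. Lemmas 1 and 2(i) give the upper bound.

For the lower bound, fix a policy $\pi$ and independent seeds $\omega_1,\omega_2,\dots$. The *real run* uses the first $m$ seeds. The *Poisson run* uses the first $M$, where $M$ is an independent Poisson variable with mean $\lambda=m-m^{2/3}$. We use the notation of Appendix C.1 for the Poisson run.

**Stopping the Poisson run.** Put $q=\lceil m^{1/10}\rceil$ and $\Lambda=m^{1/4}$. Stop after the $q$th failure or after the first failure that makes $\nu(Z_h)>\Lambda$, whichever comes first. Call the latter event an *overflow*.

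A stopped history is determined by its at most $q$ failure times. By (3), the probability of overflow is

$$p_1\le(T+1)^qe^{-\Lambda}\le e^{-\Lambda/2}$$

for large $m$. Let $Q$ be the expected cost of the stopped run, omitting the overflowing period if there is one. If $p_2$ is the probability of stopping without overflow, then $Q\ge qap_2$.

Take the search rule from Proposition 1 and let it quit at the stopped histories. Lemma 2(ii) gives

$$(1-2a^{-1/8})a\Phi\le Q+ap_1+(k+1)a(p_1+p_2)\le\Big(1+\frac{k+1}q\Big)Q+o(1).\tag{11}$$

**Comparison with the real run.** Let $A$ be the event $m-2m^{2/3}\le M\le m$. Bernstein's inequality gives $\mathbb P(A^c)\le2e^{-m^{1/3}/2}$. Each period of the Poisson run costs at most $a+M$. By Cauchy–Schwarz, the contribution of $A^c$ to $Q$ is at most

$$T(a+m)\sqrt{\mathbb P(A^c)}=o(1).$$

Now condition on $M$ and the first $M$ seeds, with $A$ holding. The sets that fail during the periods counted in $Q$ have a union of $\nu$-measure at most $\Lambda$. The other $m-M$ seeds all avoid this union with probability at least

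$$1-2m^{2/3}\Lambda/\lambda\ge1-3m^{-1/12}.$$

When they do, the two runs have the same public history throughout these periods. Indeed, successes remain successes when users are added, and the added users belong to no failed set. The real run also has at least as many volunteers in each of these periods. Therefore

$$C_a(\pi)\ge(1-3m^{-1/12})(Q-o(1)).$$

Combining this with (11) gives $C_a(\pi)\ge(1-O(m^{-1/12}))a\Phi-o(1)$, uniformly in $\pi$. Since $a\Phi\ge1$ and $\Phi=O(\log m)$, the error is $o(a\min\{1,\Phi\})$. ∎

### C.6 Proof of Theorem 3.1(ii)

Apply part (i) at price $za$. If the index $k$ is the same at both prices, this gives the stated formula for $R_m(za,T)$.

Otherwise, let $j$ be the smaller index. Then $\tau_j$ lies between $a^{3/2}$ and $(za)^{3/2}$. For large $a$, the other index is thus $j+1$, with $\tau_j/a\to\infty$ and $\tau_{j+1}/a\to0$. Consequently,

$$zi+\mathbb E\min\{z,\tau_i\psi_i(X)/a\}=z(j+1)+o(1)\qquad\text{for both }i=j\text{ and }i=j+1,$$

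and the formula holds in this case too.

Now let $\pi$ minimize $C_{za}$. For every $z'>0$,

$$R_m(z'a,T)\le C_{z'a}(\pi)=R_m(za,T)+(z'-z)aF(\pi).$$

Fix $\eta\in(0,1/2)$, take $z'=(1\pm\eta)z$, and substitute the formula just proved. This yields

$$k+\mathbb P\big(Y>(1+\eta)z\big)-o(1)\le F(\pi)\le k+\mathbb P\big(Y>(1-\eta)z\big)+o(1).$$

The density of $\log Y$ is at most $1/e$, so both probabilities are within $O(\eta)$ of $\mathbb P(Y>z)$. Letting $\eta\downarrow0$ completes the proof. ∎
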